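# Sharp Limits of Diagonal Mass-Lumping for FEEC Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the mass matrices of Whitney forms by suitable diagonal ones yields spectrally equivalent preconditioners for the Hodge-Dirac operator, mixed Hodge-Laplacians and magnetostatics. We ask how small any choice of diagonal can make the ratio of the extreme preconditioned eigenvalues, assuming trivial topology and exact solves with the mass-lumped operator. In 3D, under Freudenthal–Bey refinement of any coarse mesh, the ratio is at least $2-O(h)$ for all these problems except the Laplacian on 0-forms. The constant $2$ is best possible, and on the six-tetrahedra mesh of a cube the sharp constant is $2+\sqrt3$. Ratio $1$ forces the interior elements to be orthocentric, and it is attained on a nested hierarchy of five-tetrahedra meshes. Using a recent dimension bound of Kolpakov for right-angled hyperbolic polytopes, we show that $\mathbb R^n$, $n\ge3$, has a shape-regular triangulation on which diagonal mass-lumping can be arbitrarily close to exact on closed forms if and only if $n\le 8$. Finally, a block-diagonal mass-lumping with one block per vertex achieves ratio $1$ on every shape-regular mesh.

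## 1 Introduction

In [8], Dabetić preconditions indefinite systems from finite element exterior calculus (FEEC) by their mass-lumped counterparts, to which multigrid with transforming smoothers can be applied. Theorems 3.14, 3.17 and 3.20 of [8] compare the FEEC operator $\mathbb A$ with the mass-lumped operator $\tilde{\mathbb A}$. They imply that

$$K:=\rho(\tilde{\mathbb A}^{-1}\mathbb A)\,\rho(\mathbb A^{-1}\tilde{\mathbb A})$$

is bounded independently of the mesh-width $h$, provided the mass-lumped norms are uniformly equivalent to the $L^2$ norms. The three diagonal mass-lumpings tested there behave similarly.

In this article, we determine how much a better mass-lumping could gain. Our lower bounds hold for all positive diagonals, including those found by global optimization. They also bound the condition number of $\tilde{\mathbb A}^{-1}\mathbb A$ in any norm, since that number is at least $K$.

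The obstruction is already visible at two opposite edges $e,e'$ of a tetrahedron $T$, with edge vectors $t_e,t_{e'}$ and Whitney functions $\varphi_e,\varphi_{e'}$. No face of the mesh contains both edges, so every diagonal mass-lumping makes the curls of these functions orthogonal. In $L^2$, however,

$$\langle\operatorname{curl}\varphi_e,\operatorname{curl}\varphi_{e'}\rangle=\pm\frac{t_e\cdot t_{e'}}{9|T|}.$$

The error vanishes for all three pairs only if opposite edges are perpendicular, that is, if $T$ is *orthocentric*.

Diagonal matrices that integrate constant fields exactly have been studied before. For edge elements they always exist, but need not be positive [5]. For fluxes on triangles they are given in [3]. Younes, Ackerer and Chavent [19] found that the related finite volume form of the Raviart–Thomas method fails for general tetrahedra, but exists for regular ones and for ones derived from rectangular boxes. The degree-2 part of our five-tetrahedra example should be regarded as a version of their observation. We know of no earlier sharp lower bound over all assembled diagonals on closed forms, nor of an earlier dimension threshold for mass-lumping. Acute triangulations are related to right-angled polyhedra in [12], and are shown not to exist for $\mathbb R^n$, $n\ge5$, in [14]. Orthocentric meshes may have right or obtuse angles, so that obstruction does not apply to them.

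In Section 2, we fix notation and reduce $K$ to a comparison of inner products on closed forms.

In Section 3, we prove the sharp lower bounds for Freudenthal–Bey refinement.

In Section 4, we study orthocentric meshes, construct the exact hierarchy in 3D and prove the dimension threshold. Section 5 shows that all these obstructions disappear once small blocks are allowed.

## 2 Discrete Setting

Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a topologically trivial, bounded Lipschitz polytope with a simplicial mesh $\mathcal T$. We call $n$-simplices *elements* and $(n-1)$-simplices *facets*. Constants hidden in $\lesssim$ and $\sim$ depend only on $n$ and the shape-regularity.

### 2.1 Whitney Forms

Let $V^k$ be the space of lowest order Whitney $k$-forms with vanishing trace, or with zero mean if $k=n$, see [1]. The degrees of freedom are $u(\sigma):=\int_\sigma u$, with dual basis $\varphi_\sigma$. The closed forms $Z^k:=\ker \mathsf d\cap V^k$ satisfy $Z^0=0$ and $Z^{k+1}=\mathsf dV^k$. On a single element, the closed Whitney forms are exactly the constant forms. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. By scaling,

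$$D_T(u):=\sum_{\sigma\subset T}\|\varphi_\sigma\|_T^2\,u(\sigma)^2\sim\|u\|_T^2. \tag{2.1}$$

We identify $(n-1)$-forms with vector fields. Let $T$ have vertices $x_j$ and barycentric coordinates $\lambda_j$. A constant field $u$ has outward flux $f_j=-n|T|\,\nabla\lambda_j\cdot u$ through the facet opposite $x_j$. Hence $\sum_jf_j=0$ and

$$u=-\frac1{n|T|}\sum_jf_jx_j,\qquad \|u\|_T^2=\frac1{n^2|T|}\Big|\sum_jf_jx_j\Big|^2. \tag{2.2}$$

### 2.2 Mass-Lumping

**Definition 2.1.** A *mass-lumping* is an inner product $[\![\cdot,\cdot]\!]$ on each $V^k$. It is *diagonal* if $[\![u,u]\!]=\sum_\sigma w_\sigma u(\sigma)^2$ with all $w_\sigma>0$. It is *exact in degree $k$* if it agrees with $\langle\cdot,\cdot\rangle$ on $Z^k$. For $1\le k\le n$, let $\Sigma_k$ be the set of eigenvalues of $\langle\cdot,\cdot\rangle$ relative to $[\![\cdot,\cdot]\!]$ on $Z^k$, and put

$$\kappa_k:=\sup_{0\ne z\in Z^k}\frac{\|z\|^2}{[\![z,z]\!]}\Big/\inf_{0\ne z\in Z^k}\frac{\|z\|^2}{[\![z,z]\!]}.$$

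Degrees with $Z^k=0$ are ignored.

Assumption 3.1 of [8] asks for $h$-uniform equivalence of $[\![u,u]\!]$ and $\|u\|^2$ on all of $V^k$. Our lower bounds do not need it.

### 2.3 Spectral Equivalence

The operator $\mathbb A$ is induced by one of the following bilinear forms. To each we attach a set of *active* degrees within $\{1,\dots,n\}$.

| Problem | Space | Bilinear form | Active degrees |
|---|---|---|---|
| Hodge-Dirac | $\bigoplus_kV^k$ | $\langle \mathsf du,v\rangle+\langle u,\mathsf dv\rangle$ | all |
| Hodge-Laplacian | $V^{k-1}\times V^k$ | $-\langle p,q\rangle+\langle u,\mathsf dq\rangle+\langle \mathsf dp,v\rangle+\langle \mathsf du,\mathsf dv\rangle$ | $k-1,k,k+1$ |
| Magnetostatics | $V^0\times V^1$ | $\langle u,\mathsf dq\rangle+\langle \mathsf dp,v\rangle+\langle \mathsf du,\mathsf dv\rangle$ | $1,2$ |

The operator $\tilde{\mathbb A}$ uses $[\![\cdot,\cdot]\!]$ instead. In 3D, degree 2 is active for every problem except the Laplacian on 0-forms.

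The next lemma is a null-space computation of the kind used for constraint preconditioners [11].

**Lemma 2.2 (Reduction to Closed Forms).** *The spectrum of $\mathsf B:=\tilde{\mathbb A}^{-1}\mathbb A$ is the union of the $\Sigma_k$ over the active degrees. Hence $K\ge\max_{k\text{ active}}\kappa_k$, with equality after rescaling the mass-lumping in each degree.*

*If the mass-lumping is exact in the active degrees, then $(\mathsf B-I)^2=0$ for the Hodge-Dirac operator and $(\mathsf B-I)^3=0$ for the other problems. GMRES, preconditioned by $\tilde{\mathbb A}^{-1}$ on either side, then terminates after at most two or three steps, respectively.*

*Proof.* Split $V^k=Z^k\oplus C^k$. Choose a basis of $C^k$ and use its image under $\mathsf d$ as the basis of $Z^{k+1}$. The operator $\mathbb A-\lambda\tilde{\mathbb A}$ arises from the table by replacing the inner product with $\langle\cdot,\cdot\rangle-\lambda[\![\cdot,\cdot]\!]$. Let $G_k$ be the Gram matrix of this form on $Z^k$.

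For the Hodge-Dirac operator, order the unknowns as $u_C,u_Z$ and the test functions as $v_Z,v_C$. For the Hodge-Laplacian, order them as $p_C,(p_Z,u_C),u_Z$ and $v_Z,(q_Z,v_C),q_C$. The matrices become

$$\begin{pmatrix}\operatorname{diag}(G_k)&0\\ *&\operatorname{diag}(G_k)\end{pmatrix},\qquad
\begin{pmatrix}G_k&0&0\\ *&\operatorname{diag}(-G_{k-1},G_{k+1})&0\\ *&*&G_k\end{pmatrix}.$$

Since $Z^0=0$, magnetostatics has the second form with $k=1$. Taking determinants gives the spectrum.

Both $\mathbb A$ and $\tilde{\mathbb A}$ have this triangular shape. In the exact case their diagonal blocks agree, so $\mathsf B-I=\tilde{\mathbb A}^{-1}(\mathbb A-\tilde{\mathbb A})$ is strictly block triangular. Finally, $\mathbb A\tilde{\mathbb A}^{-1}$ is similar to $\mathsf B$. ∎

## 3 Uniform Refinement

### 3.1 Setup

Let $v_1,\dots,v_n$ be a basis of $\mathbb R^n$, and put $v_0:=-\sum_{a\ge1}v_a$ and $N:=n+1$. The Freudenthal triangulation has the elements with vertices

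$$x_0=z,\qquad x_j=x_{j-1}+v_{\pi(j)}\quad(1\le j\le n),$$

where $z$ runs through the lattice spanned by the $v_a$ and $\pi$ through the permutations of $\{1,\dots,n\}$. The $n!$ elements with the same $z$ form a *cell*. All elements have the same volume $\tau$. We set $\alpha:=N^{-1}\sum_{a=0}^n|v_a|^2$.

The simplex $S=\{\sum_{a\ge1} t_av_a: m\ge t_1\ge\dots\ge t_n\ge0\}$ consists of $m^n$ elements. We call any translate of this subdivided simplex a *Freudenthal patch of size $m$*. After $L$ steps of Freudenthal's refinement, which is Bey's refinement in 3D, every coarse element is such a patch with $m=2^L$, see [4].

A diagonal mass-lumping sees only the moduli of the fluxes. The following lemma exploits this. We allow complex-valued forms, to which the inequalities defining $\kappa_k$ extend by taking real and imaginary parts.

**Lemma 3.1 (Equal Fluxes).** *Let $\mathcal T$ contain a Freudenthal patch $S$ of size $m$. Let $\psi_1,\psi_2$ be Whitney $(n-2)$-forms on $S$ with degrees of freedom bounded by $C_0$. Suppose that $|\mathsf d\psi_1(F)|=|\mathsf d\psi_2(F)|$ for every facet $F\subset S$, and that the mean of $\|\mathsf d\psi_i\|_T^2$ over the elements of each cell in $S$ is $E_i\alpha/\tau$, with $E_i>0$. Then every diagonal mass-lumping satisfies*

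$$\kappa_{n-1}\ge E_1/E_2-C/m,$$

*where $C$ depends only on $n,C_0,E_1,E_2$.*

*Proof.* Rescale the weights so that $[\![z,z]\!]\le\|z\|^2\le\kappa_{n-1}[\![z,z]\!]$ on $Z^{n-1}$. Set the degrees of freedom of $\psi_i$ on $\partial S$ to zero, extend by zero, and let $u_i\in Z^{n-1}$ be the exterior derivative of the result. Its fluxes are bounded, and they agree with those of $\mathsf d\psi_i$ on all facets in $S$ that do not touch $\partial S$.

All edges in $S$ have squared length $O(\alpha)$, and all but $O(m^{n-1})$ elements of $S$ belong to cells in its interior. Thus (2.2) gives

$$\|u_i\|^2=m^n\frac\alpha\tau\big(E_i+O(1/m)\big).$$

If $u_i(F)\neq0$, then $F$ has an $(n-2)$-face $e\not\subset\partial S$. The closed form $\mathsf d\varphi_e$ is supported on a bounded number of elements of $S$ and has flux $\pm1$ through $F$. Therefore

$$w_F\le[\![\mathsf d\varphi_e,\mathsf d\varphi_e]\!]\le\|\mathsf d\varphi_e\|^2=O(\alpha/\tau).$$

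It follows that $[\![u_1,u_1]\!]-[\![u_2,u_2]\!]=O(m^{n-1}\alpha/\tau)$. Hence

$$\|u_1\|^2\le\kappa_{n-1}\big(\|u_2\|^2+O(m^{n-1}\alpha/\tau)\big),$$

which proves the claim. ∎

### 3.2 Lower Bound

**Theorem 3.2 (Barrier for Diagonal Mass-Lumping).** *If $\mathcal T$ contains a Freudenthal patch of size $m$, of any shape, then every diagonal mass-lumping satisfies*

$$\kappa_{n-1}\ge\beta_n-\frac{C_n}m,\qquad \beta_n:=\frac{\sin^2(\pi\lfloor N/2\rfloor/N)}{\sin^2(\pi/N)},$$

*where $C_n$ depends only on $n$. In particular, after $L$ steps of Bey's refinement in 3D, $K\ge2-C_3\,2^{-L}$ for every problem in which degree 2 is active.*

*Proof.* Give the lattice point $\sum_{a\ge1} z_av_a$ the color $\sum_a z_a \bmod N$. The vertices $x_0,\dots,x_n$ of an element have colors $c,\dots,c+n$. The coloring is therefore a simplicial map onto an $n$-simplex $\Delta$ with vertex set $\mathbb Z/N$, and it is bijective on each element.

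Let $\omega\ne1$ be an $N$-th root of unity. Assign the outward flux $\omega^c$ to the facet of $\Delta$ opposite $c$. These fluxes sum to zero, so they form the coboundary of an $(n-2)$-cochain on $\Delta$. Let $\psi_\omega$ be the pullback of that cochain. On each element, $\mathsf d\psi_\omega$ has outward fluxes $f_j=\pm\omega^{c+j}$, with one common sign. All fluxes have modulus 1.

Put $y_j:=x_j-x_{j-1}$, with indices modulo $N$. Then $y_0=v_0$, $y_j=v_{\pi(j)}$ for $j\ge1$, and

$$\sum_j\omega^jy_j=(1-\omega)\sum_j\omega^jx_j.$$

The modulus of the left side is invariant under cyclic shifts of $(y_j)$. Its mean square over a cell thus equals its mean square over all $N!$ arrangements of $v_0,\dots,v_n$. Over these, $|y_j|^2$ has mean $\alpha$. Since $\sum_av_a=0$, the product $y_i\cdot y_j$ has mean $-\alpha/n$ for $i\ne j$. As $\sum_{i\ne j}\omega^{i-j}=-N$, the mean square is

$$N\alpha+N\alpha/n=N^2\alpha/n.$$

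By (2.2), $\psi_\omega$ has the constant

$$E_\omega=\frac{N^2}{n^3|1-\omega|^2}$$

in Lemma 3.1. Apply that lemma with $\omega_1=e^{2\pi i/N}$ and $\omega_2=e^{2\pi i\lfloor N/2\rfloor/N}$. The last assertion follows from $\beta_3=2$ and Lemma 2.2. ∎

**Remark 3.3.** The constant $\beta_n$ grows like $n^2/\pi^2$. In 3D, Richardson iteration with the preconditioner $\tilde{\mathbb A}^{-1}$ and any fixed damping has spectral radius at least $(K-1)/(K+1)\ge\frac13-O(2^{-L})$ for the problems covered by the theorem.

### 3.3 Sharpness

The matching upper bounds are obtained element by element, as in [17].

**Proposition 3.4 (Optimality of $\beta_n$).** *Let $v_a\cdot v_b=\delta_{ab}-1/N$ and $\Omega=\operatorname{int}S$. For every $m$, equal weights give $\kappa_{n-1}\le\beta_n$. For $n=3$, there is a diagonal mass-lumping with $K\le2$ for all three problems.*

*Proof.* Given real fluxes $f$ on an element with $\sum f_j=0$, choose $g$ with $g_j-g_{j+1}=f_j$ cyclically and $\sum g_j=0$. Then $\sum f_jx_j=\sum g_jy_j$, which has squared length $|g|^2$. The discrete Fourier transform gives

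$$4\sin^2(\pi/N)\,|g|^2\le|f|^2\le4\sin^2(\pi\lfloor N/2\rfloor/N)\,|g|^2.$$

Summing over the elements counts each interior facet twice and proves the first claim.

Let $n=3$ and let $\xi$ be a constant 1-form on an element. The four edges $y_j$ satisfy $\sum_j(\xi\cdot y_j)^2=|\xi|^2$. The other two edges, $y_1+y_2$ and $y_2+y_3$, are orthonormal. So the sum of squares over all six edges lies between $|\xi|^2$ and $2|\xi|^2$. Weighting each edge by its number of adjacent elements gives $\kappa_1\le2$. In degree 3 the mass matrix is already diagonal. Lemma 2.2 concludes the proof. ∎

Thus the scaled identity used in [8] is asymptotically optimal in degree $n-1$ on this simplex. The usual subdivision of a cube is less favorable.

**Proposition 3.5 (Six-Tetrahedra Mesh).** *Let $n=3$, let $v_1,v_2,v_3$ be orthonormal, and let $\Omega$ be a cube of $m^3$ cells. If degree 2 is active, the infimum of $K$ over all diagonal mass-lumpings lies in $[2+\sqrt3-C/m,\;2+\sqrt3]$, with an absolute constant $C$.*

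*Proof.* On every element,

$$Q(f):=\Big|\sum_j f_jx_j\Big|^2=f_0^2+(f_0+f_1)^2+f_3^2.$$

Orient all edges by increasing coordinate sum. Let $\psi$ have the values $0$, $1$ and $1-t$ on axis edges, face diagonals and space diagonals, respectively. Then $\mathsf d\psi$ has fluxes $\pm(1,t,-t,-1)$ on each element, and $Q=2+(1+t)^2$. The choices $t=\pm\sqrt3$ give equal moduli and $Q=6\pm2\sqrt3$. The ratio is $2+\sqrt3$, so Lemma 3.1 yields the lower bound.

For the upper bound, assemble the element forms $W(f):=3f_0^2+f_1^2+f_2^2+3f_3^2$. The vector $(1,-1,-1,1)$ is orthogonal to all vectors $(s,t,-t,-s)$ for both $Q$ and $W$. On the former, $Q/W=\frac14$. On the latter,

$$\frac QW=\frac{3s^2+2st+t^2}{2(3s^2+t^2)}\in\Big[\tfrac12\big(1-\tfrac1{\sqrt3}\big),\ \tfrac12\big(1+\tfrac1{\sqrt3}\big)\Big].$$

This interval contains $\frac14$, so $\kappa_2\le2+\sqrt3$.

In degree 1, the three axis edges of an element are orthonormal. Giving them weight 1 in each element, and the other edges a small weight, makes $\kappa_1$ arbitrarily close to 1. Now apply Lemma 2.2. ∎

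## 4 Orthocentric Meshes

### 4.1 Exact Diagonal Mass-Lumping

**Definition 4.1.** For an element $T$ of diameter $h_T$, let

$$\theta(T):=h_T^{-2}\max|(x_i-x_j)\cdot(x_k-x_l)|,$$

the maximum being taken over distinct $i,j,k,l$. We call $T$ *orthocentric* if $\theta(T)=0$.

In an orthocentric element, $a_i:=(x_j-x_i)\cdot(x_k-x_i)$ does not depend on the choice of distinct $j,k\ne i$. This gives the classical parametrization (see [10])

$$|x_i-x_j|^2=a_i+a_j\qquad(i\neq j). \tag{4.1}$$

Conversely, (4.1) implies $\theta(T)=0$ by polarization. We call the $a_i$ the *parameters* of $T$.

**Lemma 4.2 (Necessity).** *If $T$ has no vertex on $\partial\Omega$, then every diagonal mass-lumping satisfies $\kappa_{n-1}-1\gtrsim\theta(T)$.*

*Proof.* Take indices attaining $\theta(T)$. Let $e$ and $e'$ be the $(n-2)$-faces of $T$ that omit $x_i,x_j$ and $x_k,x_l$, respectively. Together they contain all vertices of $T$. So no facet contains both, and $T$ is the only element that does. By (2.2),

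$$|\langle \mathsf d\varphi_e,\mathsf d\varphi_{e'}\rangle|=\frac{h_T^2\,\theta(T)}{n^2|T|},\qquad \|\mathsf d\varphi_e\|^2,\ \|\mathsf d\varphi_{e'}\|^2\lesssim\frac{h_T^2}{|T|}.$$

Normalize these two forms in $L^2$ to obtain $z,z'$ with $r:=|\langle z,z'\rangle|\gtrsim\theta(T)$. The forms $z\pm z'$ have the same mass-lumped norm. Hence $\kappa_{n-1}\ge(1+r)/(1-r)$. ∎

Implementations of uniform refinement in 3D may select the interior diagonal differently from Bey. A gap remains in that case too, although we do not determine its size.

**Corollary 4.3 (Arbitrary Diagonals).** *Let $n=3$. Suppose $\mathcal T$ contains the eight children of a uniformly refined tetrahedron that does not touch $\partial\Omega$, with any choice of interior diagonal. Then every diagonal mass-lumping satisfies $\kappa_2-1\gtrsim1$.*

*Proof.* Center the inner octahedron at $0$, with vertices $\pm p,\pm q,\pm r$ and diagonal $[-p,p]$. The four inner children have vertices $p,-p,sq,s'r$, where $s,s'=\pm1$. The products $(p-sq)\cdot(p+s'r)$ of opposite edges have mean $|p|^2$. So one child has $\theta(T)\ge|p|^2/h_T^2\gtrsim1$. ∎

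**Proposition 4.4 (Exact Weights).** *Let $T$ be orthocentric. Every constant $k$-form $u$ satisfies*

$$\|u\|_T^2=\Big(\frac{k!}{n!}\Big)^2\frac1{|T|}\sum_{\sigma\subset T}\Big(\prod_{x_i\notin\sigma}a_i\Big)u(\sigma)^2, \tag{4.2}$$

*where $\sigma$ runs through the $k$-faces of $T$.*

*Proof.* If $\sum t_i=0$, then (4.1) gives $|\sum t_ix_i|^2=\sum a_it_i^2$. Taking $t_i=\nabla\lambda_i\cdot y$ for $y\in\mathbb R^n$ shows that $I=\sum_ia_i\nabla\lambda_i\nabla\lambda_i^\top$. The Cauchy–Binet formula now yields

$$|u|^2=|{\star u}|^2=\sum_{|J|=n-k}\Big(\prod_{i\in J}a_i\Big)|u\wedge \mathsf d\lambda_J|^2,\qquad \mathsf d\lambda_J:=\bigwedge_{i\in J}\mathsf d\lambda_i.$$

Let $\sigma$ be the face spanned by the vertices outside $J$. Evaluating $u\wedge \mathsf d\lambda_J$ on the $n$ edges of $T$ that leave one vertex of $\sigma$ gives $\pm k!\,u(\sigma)$. The volume form takes the value $\pm n!\,|T|$ on these edges. Substitution proves (4.2). ∎

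On a mesh of orthocentric elements, assembling (4.2) thus gives a diagonal mass-lumping that is exact in all degrees, provided the assembled weights are positive.

### 4.2 A Nested Hierarchy

Let $\Omega\subset\mathbb R^3$ be a union of cubes of the grid $h_0\mathbb Z^3$, and let $h=2^{-L}h_0$. Cut $\Omega$ along the planes

$$\xi_i\in h\mathbb Z\quad(i=1,2,3),\qquad \xi_1\pm \xi_2\pm \xi_3\in2h\mathbb Z. \tag{4.3}$$

Call a grid point $\xi$ even or odd according to the parity of $(\xi_1+\xi_2+\xi_3)/h$. In $[0,h]^3$, the planes cut off the four odd corners and leave the regular tetrahedron on the even vertices. The family (4.3) is invariant under reflections in the grid planes, so the same holds in every cube. This is the alternating five-tetrahedra mesh $\mathcal T_h$.

**Theorem 4.5 (Exact Hierarchy in 3D).** *The meshes $\mathcal T_h$ are nested and uniformly shape-regular. The following weights define a diagonal mass-lumping that is uniformly equivalent to the $L^2$ inner product and exact in all degrees. Hence $K=1$ for all three problems, and GMRES preconditioned by $\tilde{\mathbb A}^{-1}$ terminates after at most three steps.*

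| Degree | Weights |
|---|---|
| 0 | $2h^3/3$ at even vertices, $4h^3/3$ at odd vertices |
| 1 | $2h/3$ on axis edges, $h/6$ on face diagonals |
| 2 | $4/(3h)$ on right triangles, $1/(3h)$ on equilateral triangles |
| 3 | $6/h^3$ on corner elements, $3/h^3$ on regular elements |

*Proof.* Halving $h$ enlarges the family (4.3), so the meshes are nested. Only two element shapes occur, and both satisfy (4.1) with $a=h^2$ at even and $a=0$ at odd vertices.

In (4.2), a regular element contributes $3(k!/6)^2h^{3-2k}$ to each $k$-face. A corner element contributes twice this amount to each $k$-face containing its odd vertex, and nothing to the others.

In the interior, an even vertex, a face diagonal and an equilateral triangle lie in 8, 2 and 1 regular elements. An odd vertex, an axis edge and a right triangle lie in 8, 4 and 2 corner elements. This gives the table. All weights are comparable to $h^{3-2k}$, so (2.1) gives norm equivalence. The rest is Lemma 2.2. ∎

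### 4.3 Higher Dimensions

A hyperbolic polytope is *right-angled* if all its dihedral angles are $\pi/2$. We use two facts about right-angled polytopes with finitely many facets and finite volume in $\mathbb H^d$.

- For $4\le d\le8$, there are examples with an ideal vertex (Potyagailo and Vinberg [16]).
- For $d\ge9$, there are none. This is proved in Kolpakov's recent preprint [13]. The case $d\ge13$ is due to Dufour [9].

A parameter $a_i$ is determined by any triangle of the element that contains $x_i$. Orthocentric elements that share a facet therefore assign the same parameters to their common vertices. If all elements at an interior vertex are orthocentric, their parameters are consequently well defined on the whole vertex star.

**Lemma 4.6 (Vertex Stars Give Right-Angled Polytopes).** *Suppose all elements at an interior vertex $v$ are orthocentric and $a_v>0$. Then $\mathbb H^n$ contains a right-angled polytope of finite volume.*

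*Proof.* Normalize to $v=0$ and $a_v=1$. The neighbors of $v$ satisfy $|x_i|^2=1+a_i$. Two distinct neighbors in a common element at $v$ satisfy $x_i\cdot x_j=1$. Call $x_i$ *outer* if $|x_i|>1$ and *inner* otherwise. By (4.1), each element at $v$ contains at most one inner neighbor.

Let $R$ be a set of outer neighbors in one such element. Their Gram matrix is $G=\operatorname{diag}(a_i)+\mathbf 1\mathbf 1^\top$. The point $y_R\in\operatorname{span}R$ with $x_i\cdot y_R=1$ on $R$ thus satisfies

$$|y_R|^2=\mathbf 1^\top G^{-1}\mathbf 1=\frac s{1+s}<1,\qquad s:=\sum_{x_i\in R}\frac1{a_i}.$$

For an element $T\ni v$, let $y_T$ be the inner neighbor in $T$ if there is one. Otherwise let $y_T:=y_R$, with $R$ consisting of all $n$ neighbors in $T$. In both cases $|y_T|\le1$, and $y_T\cdot x_i=\min(1,|x_i|^2)$ for every neighbor $x_i\in T$. The cones over these elements cover $\mathbb R^n$. Setting $\Phi(x):=y_T\cdot x$ on the cone over $T$ therefore defines a continuous function, positive away from $0$.

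We claim that $\Phi$ is convex. It suffices to check this across the facet shared by two elements $T,T'\ni v$. Let $R$ be its vertex set without $v$. If $R$ contains an inner neighbor, then $y_T=y_{T'}$. Otherwise, let $\nu$ be the unit normal of $\operatorname{span}R$ pointing into $T$. The remaining vertex of $T$ is $x=y_R+t\nu$ with $t>0$. Moreover $y_T=y_R+t'\nu$, where $t'=t$ if $x$ is inner, and $t'=(1-|y_R|^2)/t$ if $x$ is outer. So $t'>0$. The same holds for $T'$ with $-\nu$. Hence $y_T-y_{T'}$ is a positive multiple of $\nu$, which proves the claim.

It follows that $\Phi$ is the support function of $P:=\operatorname{conv}\{y_T\}$. This polytope has $0$ in its interior and lies in the closed unit ball. In the Klein model, it is a hyperbolic polytope of finite volume.

Our cones refine the normal fan of $P$. Since $\Phi$ is linear near each inner neighbor, a two-dimensional normal cone is a union of cones spanned by pairs of adjacent outer neighbors. Suppose it contained two consecutive pairs $x_i,x_j$ and $x_j,x_l$, and write $x_j=bx_i+b'x_l$. Linearity of $\Phi$ on the normal cone gives $b+b'=1$. Taking the inner product with $x_j$ then gives $|x_j|^2=1$, a contradiction.

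So any two facets of $P$ that meet in codimension two lie in hyperplanes $x_i\cdot y=1$ and $x_j\cdot y=1$ with $x_i\cdot x_j=1$. This is the condition for orthogonality in the Klein model. ∎

For a triangulation of $\mathbb R^n$, we define $\kappa_k$ using closed forms of compact support. An upper bound for it passes to every domain made up of elements.

**Theorem 4.7 (Dimension Threshold).**

*(a) Let $n\ge9$. Consider a shape-regular triangulation of $\mathbb R^n$, or a mesh of $\Omega$ with a vertex at least three edges away from $\partial\Omega$. Then every diagonal mass-lumping satisfies $\kappa_{n-1}\ge1+c$, where $c>0$ depends only on $n$ and the shape-regularity.*

*(b) Let $3\le n\le8$. There is a periodic triangulation of $\mathbb R^n$ that admits, for every $\varepsilon>0$, a periodic diagonal mass-lumping with $\kappa_k\le1+\varepsilon$ for all $k$. Its norm-equivalence constants may depend on $\varepsilon$.*

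*Proof.* (a) Suppose $\kappa_{n-1}\to1$ along a sequence of such meshes with a common shape-regularity bound. In each mesh, take the given vertex $v$ (any vertex in the case of $\mathbb R^n$) and the patch of all elements containing $v$ or one of its neighbors. These elements do not touch the boundary. The local argument of Lemma 4.2 shows that $\theta\to0$ on the patches.

The patches have boundedly many elements, of comparable size. After translating, scaling and passing to a subsequence, they have one combinatorial type and their vertices converge. The piecewise linear maps between the fans of corresponding vertex stars are uniformly bi-Lipschitz, so the limiting stars are again stars of a mesh. All their elements are orthocentric. By (4.1), $v$ or one of its neighbors has a positive parameter. Lemma 4.6 now contradicts [13].

(b) It suffices to find a periodic triangulation by orthocentric elements with nonnegative parameters. Indeed, (4.2) then gives nonnegative exact weights. Adding a small multiple of $\sum_TD_T$ makes them positive, and by (2.1) keeps each $\kappa_k$ below $1+\varepsilon$.

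For $n=8$, the Delaunay cells of the lattice $E_8$ are regular simplices and regular cross-polytopes of edge length $\sqrt2$ [7, Chapter 21]. Cone each cross-polytope from its center. Then (4.1) holds with $a=1$ at lattice points and $a=0$ at the centers.

For $n\le7$, take a polytope from [16] in the upper half-space model of $\mathbb H^{n+1}$, with an ideal vertex at $\infty$. Its vertical facets bound a rectangular box. Repeated reflection in them produces a periodic convex right-angled polyhedron $P'$ bounded by hemispheres, with centers $x_i$ and radii $\sqrt{a_i}$.

Above $x\in\mathbb R^n$, the boundary of $P'$ has squared height $\max_i(a_i-|x-x_i|^2)$. It thus projects to the power diagram of these spheres. The dual subdivision of $\mathbb R^n$ (see [2]) has one cell for each vertex of $P'$ other than $\infty$, namely the convex hull of the centers of the hemispheres through that vertex.

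At a finite vertex, $n+1$ pairwise orthogonal hemispheres meet, so the cell is a simplex satisfying (4.1). At an ideal vertex $z$, the link is a rectangular box. There $2n$ hemispheres meet, forming $n$ externally tangent pairs that are mutually orthogonal. Their centers lie on $n$ orthogonal lines through $z$, one on either side of $z$ on each line. Coning this cross-polytope from $z$ gives simplices satisfying (4.1) with $a_z=0$.

In both constructions, coning leaves the simplicial facets of the cells intact, so the triangulation is conforming. ∎

**Remark 4.8.** The preprint [13] is needed only for part (a) with $9\le n\le12$. By Lemma 2.2, part (a) gives $K\ge1+c$ for the Hodge-Dirac operator on $\Omega$.

## 5 Block Mass-Lumping

The transforming smoothers of [8] need a mass matrix with an explicit sparse inverse. A block-diagonal matrix with bounded blocks has one as well.

Vertex quadrature is known to produce vertex blocks for the full spaces of piecewise linear forms [15, 18]. For Whitney forms, we use only one vertex of each element. We then add a correction that vanishes on constants, in the spirit of mimetic methods [6].

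Number the vertices of $\mathcal T$ arbitrarily, and let $v(\sigma)$ be the lowest-numbered vertex of a simplex $\sigma$. For a Whitney $k$-form $u$, let $c_Tu$ be the constant $k$-form that has the same integrals as $u$ over the $\binom nk$ $k$-faces of $T$ containing $v(T)$. It is well defined because the edges at $v(T)$ form a basis. By (2.1), we may fix $\eta\sim1$ such that $\eta D_T(u)\le\|u\|_T^2$ for all $T$ and $u$. Define

$$[\![u,u]\!]:=\sum_T\Big(\eta D_T(u)+\big(\|c_Tu\|_T^2-\eta D_T(c_Tu)\big)\Big). \tag{5.1}$$

**Theorem 5.1 (Exact Block Mass-Lumping).** *On every shape-regular mesh, (5.1) satisfies $[\![u,u]\!]\sim\|u\|^2$ and is exact in all degrees. Its matrix is block-diagonal, with blocks $\{\sigma:v(\sigma)=v\}$ of size $\lesssim1$. Hence $K=1$ for all three problems, and GMRES preconditioned by $\tilde{\mathbb A}^{-1}$ terminates after at most three steps.*

*Proof.* The first term of (5.1) is diagonal. The second depends only on the values $u(\sigma)$ with $v(T)\in\sigma\subset T$. All these simplices have $v(\sigma)=v(T)$, so they lie in one block. Shape-regularity bounds the number of simplices at a vertex.

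The second term is nonnegative by the choice of $\eta$. It is at most $\|c_Tu\|_T^2\lesssim D_T(u)$, by scaling. Norm equivalence follows from (2.1).

If $u$ is closed, then $c_Tu=u|_T$, and (5.1) reduces to $\|u\|^2$. Lemma 2.2 gives the remaining assertions. ∎

## 6 Conclusion

The spectral equivalence of [8] is limited by the requirement that the mass matrices be diagonal. Under Bey's refinement in 3D, and whenever degree 2 is active, the best asymptotic eigenvalue ratio over all coarse meshes and all diagonals is exactly $2$. Ratio $1$ requires orthocentric interior elements. Such elements form a nested hierarchy in 3D and triangulate space up to dimension eight, but not beyond. One block per vertex removes the restriction on every shape-regular mesh.

These results concern exact solves with the mass-lumped operator. They give no lower bound on GMRES iteration counts, and they do not establish convergence of the multigrid cycles for the new mass-lumpings. It also remains open whether, for $4\le n\le8$, some periodic triangulation of $\mathbb R^n$ admits strictly positive diagonal weights that are exact in all degrees.

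## References

[1] D. N. Arnold. *Finite Element Exterior Calculus*. SIAM, 2018.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 1987.

[3] J. Baranger, J.-F. Maitre and F. Oudin. Connection between finite volume and mixed finite element methods. *RAIRO Modél. Math. Anal. Numér.* 30, 1996.

[4] J. Bey. Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes. *Numer. Math.* 85, 2000.

[5] A. Bossavit and L. Kettunen. Yee-like schemes on a tetrahedral mesh, with diagonal lumping. *Int. J. Numer. Model.* 12, 1999.

[6] F. Brezzi, K. Lipnikov and V. Simoncini. A family of mimetic finite difference methods on polygonal and polyhedral meshes. *Math. Models Methods Appl. Sci.* 15, 2005.

[7] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition, 1999.

[8] R. Dabetić. Multigrid preconditioning for FEEC using mass-lumping and transforming smoothers. arXiv:2606.17934, 2026.

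[9] G. Dufour. Notes on right-angled Coxeter polyhedra in hyperbolic spaces. *Geom. Dedicata* 147, 2010.

[10] A. L. Edmonds, M. Hajja and H. Martini. Orthocentric simplices and their centers. *Results Math.* 47, 2005.

[11] C. Keller, N. I. M. Gould and A. J. Wathen. Constraint preconditioning for indefinite linear systems. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[12] S. Kim and G. S. Walsh. Coxeter groups, hyperbolic cubes, and acute triangulations. arXiv:1306.6025.

[13] A. Kolpakov. Sharp dimension bounds for right-angled hyperbolic polytopes. arXiv:2610.38900, 2026.

[14] E. Kopczyński, I. Pak and P. Przytycki. Acute triangulations of polyhedra and $\mathbb R^n$. arXiv:0909.3706.

[15] J. J. Lee and R. Winther. Local coderivatives and approximation of Hodge Laplace problems. *Math. Comp.* 87, 2018.

[16] L. Potyagailo and E. Vinberg. On right-angled reflection groups in hyperbolic spaces. *Comment. Math. Helv.* 80, 2005.

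[17] A. J. Wathen. Realistic eigenvalue bounds for the Galerkin mass matrix. *IMA J. Numer. Anal.* 7, 1987.

[18] M. F. Wheeler and I. Yotov. A multipoint flux mixed finite element method. *SIAM J. Numer. Anal.* 44, 2006.

[19] A. Younes, P. Ackerer and G. Chavent. From mixed finite elements to finite volumes for elliptic PDEs in two and three dimensions. *Int. J. Numer. Methods Eng.* 59, 2004.
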